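\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\para}[1]{\medskip \noindent {\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sk}{skel}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\A}{{\cal A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\qed}{\hfill \rule{1ex}{1ex}\medskip}

\title{Differentially Private Decompositions of Arbitrary Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A private quadtree with a geometric budget answers a rectangular query with
variance bounded in proportion to the length of its boundary, and loses nothing
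for the height of the tree. Real counts are often attached to irregular cells,
such as census blocks, and real queries are arbitrary unions of cells. We ask
which maps obey the same {\em perimeter law}: a single differentially private
release answers every region with variance at most a constant times its
perimeter.

We give a sharp criterion. Let $\varphi_j$ be the length of the shortest
boundary that has at least $2^j$ cells on each side. For every map, we build in
polynomial time a random tree whose noisy counts answer every region with
variance $O((\sum_j\varphi_j^{-1/3})^3/\eps^2)$ times its perimeter. No planarity,
degree bound or coordinates are needed. For each growth rate of $\varphi_j$ from
that of a path to that of a grid, we give planar maps on which no
$\eps$-differentially private mechanism, linear or not, improves this by more
than a constant. So the law holds if cutting off $m$ cells takes a boundary of
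order $\log^a m$ with $a>3$, and it can fail at $a=3$. Above this threshold, we
remove the entire $\log^3 n$ factor that standard methods lose on a map of $n$
cells. Under approximate privacy the criterion is the convergence of
$\sum_j\varphi_j^{-1/2}$, and the threshold moves to $a=2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Population counts are published for small cells, and then added up over regions
that the publisher does not know in advance: voting districts, school zones,
flood plains. Under differential privacy each published count carries noise.
How useful the release is depends on how this noise accumulates over a region.

Consider a map of $n$ cells, and a district that contains a quarter of them and
has a boundary of length about $\sqrt n$. Independent noise in each cell gives
the district a variance of order $n/\eps^2$. One would like the noise in the
interior to cancel, leaving a variance of order $\sqrt n/\eps^2$. For rectangles
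in a square grid, this is what the private spatial decompositions (PSDs) of
Cormode, Procopiuc, Srivastava, Shen and Yu achieve~\cite{CPSSY}. Their bound on
the number of quadtree nodes used by a query halves at each level above the
leaves. They give each level a budget proportional to the cube root of this
bound, and the total variance is then within a constant of what the boundary
leaves alone would contribute.

That argument relies on the geometry of the grid. A general map is only a graph
recording which cells are adjacent. It has no quadrants, and it may have no
partition into connected pieces of equal size. The standard remedy is to order
the cells along a tour, much as a Hilbert R-tree does, and to build a binary tree
on that order. This bounds the variance by the perimeter times
$O(\log^3 n/\eps^2)$. On a path the factor $\log^3 n$ is
necessary~\cite{HL}, and for the quadtree it is absent. What property of a map
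decides between the two?

In this paper, we answer the question in terms of isoperimetry. Write $\per(Q)$
for the perimeter of a region $Q$, and $\varphi_j$ for the smallest perimeter of a
region with at least $2^j$ cells inside and at least $2^j$ outside. We show that
every map has an $\eps$-differentially private PSD whose mean squared error
satisfies
\begin{equation}
\label{eq:main}
\Err(Q)=O\Big(\frac{\Lambda^3\per(Q)}{\eps^2}\Big)\ \text{ for every region $Q$,}
\qquad\text{where }\Lambda=\sum_j\varphi_j^{-1/3}
\end{equation}
(Theorem~\ref{thm:upper}). We also show that, as a function of the sequence
$(\varphi_j)$, this is optimal among all private mechanisms
(Theorem~\ref{thm:lower}). On the grid, the terms of $\Lambda$ shrink by a factor
$2^{1/3}$ each time the number of cells quadruples, which is the geometric budget
of~\cite{CPSSY}. The cube root arose there from optimizing independent Laplace
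noise, but it turns out to be forced by privacy itself. The grid also has far
more isoperimetry than is needed: boundaries of order $\log^{3.01}m$ around $m$
cells suffice for $\Lambda=O(1)$.

Two techniques give these results.

\begin{itemize}
\item First, we build the tree from the bottom up, pairing nodes along paths drawn
from a random $T$-join. Each node is represented by one random cell. The paths
may run freely near these cells, since any fixed edge is unlikely to be near one,
and isoperimetry spreads them thinly everywhere else. This avoids the
logarithmic loss of general tree embeddings.

\item Second, we prove that every private mechanism obeys a budget constraint
across scales, even when its accuracy varies from scale to scale. The proof hides
a crowd in the map, splits it into smaller crowds as it descends, and counts the
information that accurate answers reveal about where they went.
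\end{itemize}

\para{Outline.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} sets
up the model. We construct the tree in Section~\ref{sec:tree}, and choose its
noise parameters in Section~\ref{sec:noise}. Section~\ref{sec:lower} contains the
lower bounds. Section~\ref{sec:ext} treats approximate privacy and maps with
local bottlenecks.

\section{Related Work}
\label{sec:related}

Trees of noisy counts were introduced for intervals and running
sums~\cite{DNPR,CSS}. Hay {\em et al.}~\cite{Hay} added least squares
post-processing, and Cormode {\em et al.}~\cite{CPSSY} extended it to non-uniform
budgets. We use that algorithm, and the cube root rule of~\cite{CPSSY}, unchanged.

Irregular regions have been studied mostly in connection with the US Census.
Cohen, Duchin, Matthews and Suwal~\cite{CDMS} express the variance of a district,
for a given hierarchy, through a fragmentation score, which they estimate on
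simple geographies. Cumings-Menon {\em et al.}~\cite{Spine} describe heuristics
that adapt the hierarchy to a specified list of regions. Ghosh, Ding, Sarkar and
Gao~\cite{GDSG} answer range queries in planar graphs by breaking each shortest
path on the boundary into $O(\log n)$ canonical pieces. Such methods can be much
more accurate than the perimeter law on regions with a few long sides, but they
pay logarithmic factors for each side.

For arbitrary regions in a general map with unit edge lengths, the best earlier
bound we know in terms of perimeter comes from the tree-to-path conversion used
in range searching~\cite{CW}. In the depth-first order of a spanning tree, $Q$ is
a union of $O(\per(Q))$ intervals. The binary tree mechanism then gives
$\Err(Q)=O(\per(Q)\log^3n/\eps^2)$. Since $\Lambda=O(\log n)$ on such maps, the
bound~\eqref{eq:main} is never worse. R\"acke's random trees~\cite{Racke}
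approximate all cuts of any graph, but with a loss of $O(\log n)$ that we cannot
afford. The scheme of repeatedly matching points and keeping a random member of
each pair is known from network design~\cite{MMP,GE}. There the matchings have
minimum cost in one metric; we need to control every cut.

Our lower bound is a packing argument~\cite{HT} in information-theoretic form,
with a flat prior to handle data-dependent noise as in~\cite{BDKT}. Locating a
hidden group by decoding down a tree appears in Ghazi {\em et al.}~\cite{GKKMW}.
Bairaktari, Dahl and Larsen~\cite{BDL} and Harrison and Leeman~\cite{HL} recently
used such arguments to show that the binary tree mechanism is optimal for running
sums. The latter work uses a four-ary tree and covers squared error, so the case
of Theorem~\ref{thm:lower} in which the map is a path is theirs. The splitting
crowd is what lets us add up scales of unequal accuracy, and so obtain the exact
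series $\Lambda$. Our hard maps are variants of the diamond graphs from metric
embedding~\cite{GNRS}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Maps and Regions}

A {\em map} is a connected graph $G=(V,E)$ on $n\ge2$ {\em cells}, with a length
$w_e>0$ on each edge. We think of $w_e$ as the length of the border between two
cells. The map is public. A {\em region} is a nonempty proper subset $Q\subset V$.
Its boundary $\partial Q$ is the set of edges with exactly one end in $Q$, and
$\per(Q)=\sum_{e\in\partial Q}w_e$.

\begin{definition}
The {\em profile} of a map is the non-decreasing sequence
\[\varphi_j=\min\{\per(Q):\ |Q|\ge2^j,\ |V\setminus Q|\ge2^j\},\qquad j=0,1,\ldots,\]
with $\varphi_j=\infty$ when $2^j>n/2$. We write $\Lambda=\sum_j\varphi_j^{-1/3}$.
\end{definition}

The product $\Lambda^3\per(Q)$ does not depend on the unit of length. With unit
lengths, a path has $\Lambda=\Theta(\log n)$, while a square grid has
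$\varphi_j=\Omega(2^{j/2})$ and $\Lambda=O(1)$. More generally, let the cells be
polygons of any shape that tile a square, each of area at least 1. The
isoperimetric inequality in the square again gives $\varphi_j=\Omega(2^{j/2})$.

\subsection{Differential Privacy}

A dataset is a vector $x\in{\mathbb N}^V$ of cell counts, and
$x(Q)=\sum_{u\in Q}x_u$. Two datasets are neighbors if one is obtained from the
other by adding one person.

\begin{definition}[\cite{DMNS,DR}]
A mechanism $\A$ is $(\eps,\delta)$-differentially private if
$\Pr[\A(x)\in S]\le e^\eps\Pr[\A(x')\in S]+\delta$ for all neighbors $x,x'$ and all
sets $S$ of outputs. When $\delta=0$ it is $\eps$-differentially private.
\end{definition}

By iterating, datasets that differ in $k$ people satisfy
$\Pr[\A(x)\in S]\le e^{k\eps}(\Pr[\A(x')\in S]+k\delta)$. We refer to this as group
privacy.

\para{Error measure.}
The output of a mechanism determines an answer $\tilde Q$ for every region $Q$.
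We set $\Err(Q)=\sup_x\Ex(\tilde Q-x(Q))^2$, where the expectation is over all
random choices of the mechanism. For unbiased answers this is the variance.

\subsection{Private Spatial Decompositions}
\label{sec:psd}

Let $h=\lceil\log_2n\rceil$. We use complete binary trees with $2^h$ leaves, where
leaves have level 0 and the root has level $h$. Each leaf belongs to a cell, and
each cell owns one or two leaves. The people of a cell are all counted in its
first leaf.

Given $\eps_0,\ldots,\eps_h>0$ with sum $\eps$, a PSD releases for each node $A$ at
level $j$ the value $Y_A$, which is the count of $A$ plus independent Laplace noise
of variance $2/\eps_j^2$. A person is counted once per level. Hence the release is
$\eps$-differentially private whenever the tree and the budgets are chosen without
looking at the data. We use the following result, which combines Section~5
of~\cite{CPSSY} with the Gauss--Markov theorem.

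\begin{lemma}[\cite{CPSSY}]
\label{lem:ols}
Fix the tree and the budgets. The least squares estimates of the leaf counts can
be computed from $Y$ in linear time. Their sum over any set of leaves has the
least variance among all linear unbiased estimates of the count of that set.
\end{lemma}

\section{Building the Tree}
\label{sec:tree}

Each node of our tree is represented by one of its cells, called its {\em anchor}.
As we will see in Section~\ref{sec:noise}, a region pays for a pair of siblings only
if it separates their anchors. So we want to join sibling anchors by paths that,
at high levels, are unlikely to use any given edge.

\para{Joins.}
Let $T\subseteq V$ have even size. A {\em $T$-join} is a set $J\subseteq E$ whose
vertices of odd degree are exactly those in $T$. Every $T$-join contains $|T|/2$
edge-disjoint paths whose ends partition $T$ into pairs. A set $S\subset V$ is
{\em $T$-odd} if $|S\cap T|$ is odd. We need the following classical theorem.

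\begin{lemma}[Edmonds and Johnson~\cite{EJ}]
\label{lem:join}
Let $y\in{\mathbb R}_{\ge0}^E$ satisfy $\sum_{e\in\partial S}y_e\ge1$ for every
$T$-odd set $S$. Then there is a distribution over $T$-joins $J$ with
$\Pr[e\in J]\le y_e$ for every edge $e$.
\end{lemma}

A $T$-odd set of least perimeter can be found in polynomial time~\cite{PR}. For
rational $y$, so can the distribution in the lemma~\cite{GLS}.

A first attempt is to let $T$ be the set of anchors and to take $y$ proportional to
$w$. This fails because a single anchor is a $T$-odd set with a short boundary, so
$y$ cannot shrink as we go up the tree. We repair it by making some edges around
each anchor free. They should reach many cells, yet few enough that most of the
map is untouched. The part of the tree already built provides such edges: we use
the descendant at half the current level.

\para{The construction.}
Each node $A$ has an anchor $r(A)$ and a {\em skeleton} $\sk(A)\subseteq E$. A leaf
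is anchored at its cell and has an empty skeleton. For $j=0,\ldots,h-1$, round $j$
pairs up the $2^{h-j}$ nodes at level $j$, as follows.

\smallskip\noindent
{\em Phase I: Free edges}\\
For each node $A$ at level $j$, let $A^*$ be the descendant at level
$\lfloor j/2\rfloor$ from which $A$ inherited its anchor ($A^*=A$ if $j=0$). Let
$F_j=\bigcup_A\sk(A^*)$. Let $T_j$ be the set of cells that anchor an odd number of
nodes at level $j$; it has even size. Compute
\[\lambda_j=\max\{1/\per(S):\ S\text{ is $T_j$-odd and }\partial S\cap F_j=\emptyset\},\]
with $\lambda_j=0$ if there is no such set. This is a minimum odd cut computation
in the graph with $F_j$ contracted.

\smallskip\noindent
{\em Phase II: Pairing}\\
The vector $y_e=\lambda_jw_e+\one[e\in F_j]$ meets the condition of
Lemma~\ref{lem:join}. Draw a $T_j$-join $J_j$ with
\begin{equation}
\label{eq:marg}
\Pr[e\in J_j\mid\text{earlier rounds}]\le\lambda_jw_e+\one[e\in F_j].
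\end{equation}
Pair off nodes with equal anchors, using empty paths, until one node remains for
each cell of $T_j$. Pair these along edge-disjoint paths in $J_j$.

\smallskip\noindent
{\em Phase III: Merging}\\
Give each pair $A,B$ a parent. Its skeleton is the union of $\sk(A)$, $\sk(B)$ and
the path between $r(A)$ and $r(B)$. It inherits its anchor from $A$ or from $B$,
according to a fresh fair coin.

\smallskip
By induction, the skeleton of a node connects the cells of all its leaves. It may
pass through other cells, and the cells of a node need not form a connected set.
The next lemma shows that both terms in~\eqref{eq:marg} are small at high levels.
Define
\[\psi_j=\varphi_{\max(0,\lfloor j/2\rfloor-1)},\qquad
g_j=(j+1)\,2^{-\lfloor j/2\rfloor}/\varphi_0 .\]

\begin{lemma}
\label{lem:thin}
For every $0\le j<h$:

(i) $\lambda_j\le1/\psi_j$ always;

(ii) $\Pr[e\in F_j]\le g_jw_e$ for every edge $e$.
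\end{lemma}

\pf
Let $i=\lfloor j/2\rfloor$.

(i) Let $S$ be $T_j$-odd with $\partial S\cap F_j=\emptyset$. Then $S$ contains the
anchor of some node $A$ at level $j$. No edge of $\sk(A^*)$ leaves $S$, so $S$
contains the cells of all $2^i$ leaves of $A^*$. These are at least
$\max(1,2^{i-1})$ cells. The set $V\setminus S$ is also $T_j$-odd, so the same holds
for it. Hence $\per(S)\ge\psi_j$.

(ii) We prove by induction on $j$ the two bounds
\[\Pr[e\in F_j]\le2i\,2^{-i}\,w_e/\varphi_0,\qquad\Pr[e\in J_j]\le2w_e/\varphi_0 .\]
Condition on rounds $0,\ldots,i-1$, which determine the nodes at level $i$ and their
skeletons. Such a node contributes to $F_j$ only if its anchor wins the coin toss
in each of rounds $i,\ldots,j-1$. Whatever pairings occur, this has probability
$2^{-(j-i)}\le2^{-i}$.

The paths of one round are edge-disjoint, and each path from a round $l<i$ is
passed up to exactly one node at level $i$. So the number of skeletons at level $i$
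that contain $e$ is at most the number of rounds $l<i$ with $e\in J_l$. Therefore
\[\Pr[e\in F_j]\le2^{-i}\sum_{l<i}\Pr[e\in J_l]\le2i\,2^{-i}\,w_e/\varphi_0 .\]
We have $2i\,2^{-i}\le1$ for every integer $i\ge0$, and $\lambda_j\le1/\varphi_0$ by
part~(i). Thus~\eqref{eq:marg} gives the second bound, completing the induction.
The first bound implies~(ii), since $2i\le j$.
\qed

\section{Setting the Noise Parameters}
\label{sec:noise}

\subsection{Answering Queries}

We first describe one explicit way to answer a region $Q$. Give the root the
coefficient $\one[r(\mathit{root})\in Q]$, and give every other node $A$ the
coefficient
\[\one[r(A)\in Q]-\one[r(\mathrm{parent}(A))\in Q].\]
The {\em anchor estimate} is the sum of the noisy counts $Y_A$ with these
coefficients.

\para{Query example.}
Take a path of four cells $a,b,c,d$. Suppose the node $\{a,b\}$ has anchor $b$, the
node $\{c,d\}$ has anchor $c$, and the root has anchor $b$. For $Q=\{a,b,c\}$, the
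only siblings whose anchors are separated are the leaves $c$ and $d$. The estimate
is $Y_{\mathit{root}}-Y_d$. Although $Q$ splits the node $\{c,d\}$, no count from
level 1 is used.
\qed

\begin{lemma}
\label{lem:query}
Given the outcome of the construction and the budgets, the anchor estimate is
unbiased, and its variance is at most
\[\frac2{\eps_h^2}+\sum_{j=0}^{h-1}\frac{2\,|J_j\cap\partial Q|}{\eps_j^2}.\]
\end{lemma}

\pf
Along the path from the root to a leaf, the coefficients telescope to 1 if the
leaf's cell is in $Q$, and to 0 otherwise. So the estimate is unbiased. Of two
siblings at level $j$, the one that passed its anchor to the parent has
coefficient 0. The other has coefficient $\pm1$ if $Q$ separates the two anchors,
and 0 otherwise. In the former case the path between the anchors contains an edge
of $\partial Q$. These paths are edge-disjoint subsets of $J_j$.
\qed

\subsection{The Budget Strategy}

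The profile of a map is hard to compute in general, but we do not need it. We
apply the cube root rule to the numbers found during the construction. Let
\[a_j=\lambda_j+g_j\ \ (j<h),\qquad a_h=1/\varphi_0,\qquad
\eps_j=\eps\,a_j^{1/3}/N,\qquad N=\sum_{j=0}^ha_j^{1/3}.\]
The only term of the profile used here is $\varphi_0$, the minimum cut of the map.
The mechanism builds the tree, adds noise with these budgets, and applies
Lemma~\ref{lem:ols}. It publishes one number for each cell, namely the sum of the
estimates of its leaves. A region is answered by adding up its cells.

\begin{theorem}
\label{thm:upper}
For every map and every $\eps>0$, this mechanism is $\eps$-differentially private
and unbiased, and it runs in polynomial time for rational lengths. For an absolute
constant $C$, every region $Q$ satisfies
\[\Err(Q)\le C\,\Lambda^3\per(Q)/\eps^2 .\]
\end{theorem}

\pf
The tree and the budgets depend only on the map and on independent randomness, so
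privacy follows from Section~\ref{sec:psd}. Each of the $h$ rounds takes polynomial
time. By Lemma~\ref{lem:ols}, it suffices to bound the error of the anchor
estimate.

By Lemma~\ref{lem:thin}(i), $N$ is always at most the deterministic quantity
\[N_0=\varphi_0^{-1/3}+\sum_{j<h}\big(\psi_j^{-1/3}+g_j^{1/3}\big).\]
Each index of the profile is used by at most four of the $\psi_j$, and
$\sum_jg_j^{1/3}=O(\varphi_0^{-1/3})$. Hence $N_0=O(\Lambda)$.
Lemma~\ref{lem:query} now gives
\[\Err(Q)\le\frac{2N_0^2}{\eps^2}\Big(\varphi_0^{2/3}
+\sum_{j<h}\Ex\big[a_j^{-2/3}\,|J_j\cap\partial Q|\big]\Big).\]
The number $a_j$ is fixed before $J_j$ is drawn. So~\eqref{eq:marg} and
Lemma~\ref{lem:thin} imply
\begin{align*}
\Ex\big[a_j^{-2/3}|J_j\cap\partial Q|\big]
&\le\Ex\big[a_j^{-2/3}\big(\lambda_j\per(Q)+|F_j\cap\partial Q|\big)\big]\\
&\le\Ex\big[\lambda_j^{1/3}\big]\per(Q)+g_j^{-2/3}\,\Ex|F_j\cap\partial Q|
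\ \le\ \big(\psi_j^{-1/3}+g_j^{1/3}\big)\per(Q).
\end{align*}
Finally $\varphi_0^{2/3}\le\varphi_0^{-1/3}\per(Q)$, since $\per(Q)\ge\varphi_0$.
Adding up, $\Err(Q)\le2N_0^3\per(Q)/\eps^2$.
\qed

\section{Limits on Query Accuracy}
\label{sec:lower}

We now show that neither $\per(Q)$ nor $\Lambda^3$ can be improved in
Theorem~\ref{thm:upper}. Throughout this section $0<\eps\le1$, and $\A$ is an
arbitrary $\eps$-differentially private mechanism. It may be biased, and its noise
may depend on the data.

\subsection{The Perimeter}

A mechanism can always favor a few chosen regions. The following standard
argument shows that it cannot also favor their small perturbations.

\begin{lemma}
\label{lem:local}
(i) Every single cell $u$ has $\Err(\{u\})\ge1/(60\eps^2)$.

(ii) Suppose the map has unit lengths and maximum degree $\Delta$. From any region
$Q$ one can remove some cells incident to $\partial Q$ to get a region $Q'$ with
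$\per(Q')\le(\Delta+1)\per(Q)$ and $\Err(Q')\ge\per(Q)/(240\Delta\eps^2)$.
\end{lemma}

\pf
(i) Let $k=\lceil1/\eps\rceil$, so that $k\eps\le2$. Take two datasets with $x_u=0$
and $x_u=k$ that agree elsewhere, and any private estimate $\hat x_u$. By group
privacy, the probability that $\hat x_u\ge k/2$ on the first and the probability
that $\hat x_u<k/2$ on the second sum to at least $e^{-2}$. So the average of the two
mean squared errors is at least $k^2/(8e^2)\ge1/(60\eps^2)$.

(ii) Let $U$ be the set of cells of $Q$ incident to $\partial Q$. Then
$\per(Q)/\Delta\le|U|\le\per(Q)$, and removing any subset of $U$ leaves perimeter at
most $(\Delta+1)\per(Q)$. Draw independent uniform signs $\tau_u$ for $u\in U$, and
form $Q'$ by removing the cells with $\tau_u=-1$. The empty set is answered by 0.
Put $\hat x_u=2\Ex_\tau[\tau_u\tilde Q']$, and note that
$x_u=2\Ex_\tau[\tau_u\,x(Q')]$. Bessel's inequality gives
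\[\Ex_\tau(\tilde Q'-x(Q'))^2\ge\tfrac14\sum_{u\in U}(\hat x_u-x_u)^2 .\]
For $x$ uniform on $\{0,k\}^U$ and zero elsewhere, the proof of~(i) shows that the
right side has mean at least $|U|/(240\eps^2)$. Some $Q'$ has at least this error.
\qed

Thus, on maps with unit lengths, bounded degree and $\Lambda=O(1)$, our single
release is optimal up to a constant in the vicinity of every region at once.

\subsection{Hard Maps}
\label{sec:hard}

Call a positive sequence $f_0,f_1,\ldots$ {\em regular} if
$f_j\le f_{j+1}\le\sqrt2f_j$ for all $j$. The two extremes are the growth rates of
the path and of the grid. We fix a regular sequence, scaled so that $f_0=1$, and an
integer $L\ge1$.

Let $W_l$ be the smallest power of 8 that is at least $f_{4l}$. Then $W_0=1$, and
$W_l<8f_{4l}\le8\cdot4^l$. The ratio $b_l=W_l/W_{l-1}$ is either 1 or 8. We define
{\em blocks} and {\em strands}, each with a left and a right terminal.

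\smallskip\noindent
{\em -- A block of level 0} is a path of two edges. Its middle cell is called a
{\em site}.

\noindent
{\em -- A strand of level $l\ge1$} consists of four blocks of level $l-1$ in series,
numbered 1 to 4 from the left.

\noindent
{\em -- A block of level $l\ge1$} consists of $b_l$ strands of level $l$ in
parallel.

\smallskip\noindent
The map $G_L$ is a block of level $L$, with every edge of length 3. It is
series-parallel, and therefore planar.

\begin{lemma}
\label{lem:profile}
The map $G_L$ has at most $2^{4L+4}$ cells, and $\varphi_j\ge f_j$ for all $j$.
\end{lemma}

\pf
By induction, the edges of a block of level $l$ split into $W_l$ paths between its
terminals, each with $2\cdot4^l$ edges. So $G_L$ has $2\cdot4^LW_L<2^{4L+4}$ edges.
This bounds the number of cells, and shows that $\varphi_j=\infty$ for $j>4L+3$.

Let $j\le4L+3$ and $l=\lfloor j/4\rfloor$, and let $S$ have at least $2^j$ cells on
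each side. If $S$ separates the terminals of some block of level $l$, then
$|\partial S|\ge W_l\ge f_{4l}\ge f_j/3$. Otherwise all terminals of blocks of level
$l$ lie on one side, say outside $S$. Split each of these blocks into paths as
above. A path that meets $S$ has at least two edges in $\partial S$, and fewer than
$2\cdot4^l$ cells in $S$. Hence $|\partial S|\ge|S|/4^l\ge2^{j/2}\ge f_j$. In both
cases $\per(S)=3|\partial S|\ge f_j$.
\qed

\para{A random region.}
Give each strand $s$ an independent uniform label $c_s\in\{1,2,3,4\}$. The {\em left
part} of a block of level 0 is its left terminal. The left part of a higher block
contains, for each of its strands $s$, all cells in the blocks of $s$ numbered below
$c_s$, together with the left part of block $c_s$. Let $Q$ be the left part of $G_L$.
By induction, $\per(Q)=3W_L$ for every choice of labels.

Call a strand {\em active} if this recursion visits it. This depends only on the
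labels of the strands that properly contain it. There are
$n_l=4^{L-l}W_L/W_{l-1}$ strands of level $l$, and each is active with probability
$q_l=4^{l-L}$. For any function $z$ on regions, define
\[\theta_s(z)=\Ex[z(Q)\mid s\text{ active},\,c_s=3]-\Ex[z(Q)\mid s\text{ active},\,c_s=1],\]
where the expectation is over the labels only. We view a dataset $x$ as the
function $Q\mapsto x(Q)$. Then $\theta_s(x)$ is linear in $x$, and
\begin{equation}
\label{eq:theta}
\text{a person at a site contributes }
\begin{cases}
1&\text{to $\theta_s$ if the site is in block 2 of $s$,}\\
0&\text{to $\theta_s$ if the site is in block 4 of $s$, or outside $s$.}
\end{cases}
\end{equation}

\para{Random data.}
Let $K$ be a positive integer, to be chosen later. All our datasets are supported
on the sites. Let $X$ have independent uniform counts in $\{0,\ldots,B\}$, and let $D$
have independent uniform counts in $\{0,\ldots,B+K\}$. For $B$ large enough, and any
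fixed placement $P$ of at most $K$ people at sites,
\begin{equation}
\label{eq:flat}
\Pr[X+P=x]\le2\Pr[D=x]\quad\text{for all }x.
\end{equation}
When $\A$ runs on a dataset $x$, let $\xi_s$ be $\theta_s$ applied to the error
function $Q\mapsto\tilde Q-x(Q)$. Let $\sigma_l^2$ be the average of $\Ex\xi_s^2$ over
the strands of level $l$, when the input is $D$. We may assume that all errors are
finite. The number $\sigma_l$ measures the noise of $\A$ at scale $l$, and the next
lemma shows that the scales add up.

\begin{lemma}
\label{lem:bessel}
Let $R=\sum_{l=1}^L\sigma_l^2/W_{l-1}$. Some region $Q$ of $G_L$ has
$\Err(Q)\ge R\per(Q)/24$.
\end{lemma}

\pf
Let $\chi_s=\one[s\text{ active}]\,(\one[c_s=3]-\one[c_s=1])$. Suppose $s'\ne s$ and
the level of $s'$ is at most that of $s$. Then neither $\chi_s$ nor the activity of
$s'$ depends on $c_{s'}$, so $\Ex[\chi_s\chi_{s'}]=0$. For $s$ of level $l$ we have
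$\Ex\chi_s^2=q_l/2$ and $\Ex[\chi_sz(Q)]=q_l\theta_s(z)/4$. By Bessel's inequality,
\[\Ex\,z(Q)^2\ge\sum_{l=1}^L\ \sum_{s\text{ of level }l}\frac{q_l}8\,\theta_s(z)^2 .\]
Apply this to the error function, and average over $D$ and the randomness of $\A$.
The mean squared error of the random region is at least
$\sum_ln_lq_l\sigma_l^2/8=W_LR/8$, and its perimeter is $3W_L$.
\qed

\subsection{The Budget Constraint}

A PSD with noise of size $\sigma_l$ at level $l$ spends about $\sum_l1/\sigma_l$ of
its budget. We show that a constraint of this kind binds every mechanism. Let $k$
be a positive integer. Put $k_l=kW_l^{1/3}$, which is an integer, and take $K=k_L$.

\begin{lemma}
\label{lem:budget}
$\displaystyle\sum_{l=1}^L\frac1{k_{l-1}}\Big(\frac18-\frac{8\sigma_l^2}{k_{l-1}^2}\Big)\le\eps$.
\end{lemma}

\pf
We hide a crowd of $K$ people, starting in the top block. A block of level $l\ge1$
that holds $k_l$ people chooses $b_l^{1/3}$ of its strands uniformly at random (one
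of one, or two of eight), and gives $k_{l-1}$ people to each. A strand gives all its
people to one of its four blocks, chosen uniformly. A block of level 0 puts its
people at its site. Let $P$ be the resulting placement, drawn independently of $X$.
Exactly $K/k_{l-1}$ strands of level $l$ are occupied, and by symmetry all strands of
that level are equally likely to be occupied.

Let $O=\A(X+P)$. We bound the mutual information $I(P;O\mid X)$, in nats, from both
sides. By group privacy, the Kullback--Leibler divergence of $\A(x+p)$ from $\A(x)$
is at most $\eps K$ for all values $x,p$ of $X,P$. As $\A(x)$ does not depend on $p$,
\begin{equation}
\label{eq:info}
I(P;O\mid X)\le\eps K .
\end{equation}

For the other side, list the random choices $Z_1,Z_2,\ldots$ from the top down,
ordering the blocks or strands within a level in a fixed way. The number of
choices of each kind is deterministic, and the choices and $P$ determine each
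other. By the chain rule,
\[I(P;O\mid X)=\sum_t\big(H(Z_t\mid Z_{<t})-H(Z_t\mid Z_{<t},O,X)\big),\]
and every term is nonnegative. We keep only the terms in which an occupied strand
$s$, of level $l$ say, chooses a block. Here $s$ is determined by $Z_{<t}$, and
$H(Z_t\mid Z_{<t})=\ln4$.

An observer who knows $Z_{<t}$, $O$ and $X$ can compute
\begin{equation}
\label{eq:obs}
m_s=\theta_s\big(Q\mapsto\tilde Q-X(Q)\big)=\theta_s(P)+\xi_s .
\end{equation}
By~\eqref{eq:theta}, $\theta_s(P)$ equals $k_{l-1}$ if $Z_t=2$, and 0 if $Z_t=4$. The
observer rejects the value 4 if $m_s\ge k_{l-1}/2$, and rejects the value 2
otherwise. Let $\pi_t$ be the probability that the true value is rejected; this can
happen only if $|\xi_s|\ge k_{l-1}/2$. Assign probability $1/7$ to the rejected value
and $2/7$ to each of the others. Entropy is at most cross-entropy, so
\[H(Z_t\mid Z_{<t},O,X)\le\ln(7/2)+\pi_t\ln2 .\]
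The term for $t$ is therefore at least $\ln(8/7)-\pi_t\ge1/8-\pi_t$.

By~\eqref{eq:flat} and Markov's inequality, each fixed strand $s$ of level $l$
satisfies
\[\Pr\big[|\xi_s|\ge k_{l-1}/2\bigm|P\big]\le8\,\Ex_D[\xi_s^2]/k_{l-1}^2,\]
where $\Ex_D$ refers to a run of $\A$ on $D$. The strand is occupied with
probability $K/(k_{l-1}n_l)$. Summing over $s$, the $\pi_t$ of level $l$ add up to at
most $(K/k_{l-1})\cdot8\sigma_l^2/k_{l-1}^2$. Hence
\[I(P;O\mid X)\ge\sum_{l=1}^L\frac K{k_{l-1}}\Big(\frac18-\frac{8\sigma_l^2}{k_{l-1}^2}\Big),\]
and the lemma follows from~\eqref{eq:info}.
\qed

Combining the last three lemmas, we match Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every regular
sequence $f$ and every $L\ge1$, there is a planar map with $\varphi_j\ge f_j$ for all
$j$ on which, for every $\eps\le1$, every $\eps$-differentially private mechanism has
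a region $Q$ with
\[\Err(Q)\ \ge\ c\Big(\sum_{j=0}^{4L+3}f_j^{-1/3}\Big)^3\frac{\per(Q)}{\eps^2}
\ \ge\ c\,\Lambda^3\,\frac{\per(Q)}{\eps^2}.\]
\end{theorem}

\pf
By scaling we may take $f_0=1$, and we use $G_L$. The second inequality follows
from Lemma~\ref{lem:profile}. Let $\Gamma=\sum_{l=0}^{L-1}W_l^{-1/3}\ge1$. Since
$f_{4l}>W_l/8$,
\[\sum_{j=0}^{4L+3}f_j^{-1/3}\le4\sum_{l=0}^Lf_{4l}^{-1/3}\le8\sum_{l=0}^LW_l^{-1/3}\le16\Gamma .\]
So it suffices to find a region with $\Err(Q)=\Omega(\Gamma^3\per(Q)/\eps^2)$. If
$\Gamma<16$, a single site will do by Lemma~\ref{lem:local}(i), as its perimeter
is 6.

Otherwise let $k=\lfloor\Gamma/(16\eps)\rfloor\ge\Gamma/(32\eps)$. Since
$k_{l-1}^3=k^3W_{l-1}$, Lemma~\ref{lem:budget} gives
\[\frac\Gamma{8k}-\frac{8R}{k^3}\le\eps\le\frac\Gamma{16k}.\]
Thus $R\ge\Gamma k^2/128\ge2^{-17}\Gamma^3/\eps^2$, and Lemma~\ref{lem:bessel}
provides the region.
\qed

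\begin{corollary}
\label{cor:criterion}
Fix a regular sequence $f$ and $\eps\le1$. The following are equivalent.

(i) There is a constant $C$ such that every map with $\varphi_j\ge f_j$ for all $j$
has an $\eps$-differentially private mechanism with $\Err(Q)\le C\per(Q)$ for all
regions $Q$.

(ii) $\sum_{j\ge0}f_j^{-1/3}<\infty$.
\end{corollary}

\pf
Theorem~\ref{thm:upper} shows that (ii) implies (i). For the converse, let
$L\to\infty$ in Theorem~\ref{thm:lower}.
\qed

\para{Comparing profiles.}
Suppose $f_j$ is of order $(j+1)^a$, so that cutting off $m$ cells takes a boundary
of order $\log^am$. Over maps with at most $n$ cells and $\varphi_j\ge f_j$, the best
possible bound on $\eps^2\Err(Q)/\per(Q)$ is $\Theta(\log^{3-a}n)$ for $0\le a<3$. It
is $\Theta((\log\log n)^3)$ for $a=3$, and $\Theta(1)$ for $a>3$.

\section{Further Extensions}
\label{sec:ext}

\para{Approximate privacy.}
The same tree and the same hard maps settle the question when $\delta>0$. Square
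roots take the place of cube roots.

\begin{theorem}
\label{thm:approx}
Let $0<\eps,\delta<1$.

(i) Every map has an unbiased $(\eps,\delta)$-differentially private mechanism with
\[\Err(Q)=O\Big(\big(\textstyle\sum_j\varphi_j^{-1/2}\big)^2\per(Q)\ln(2/\delta)/\eps^2\Big)
\quad\text{for every region }Q.\]

(ii) If $\delta\le\eps/250$, then on the map of Theorem~\ref{thm:lower} every
$(\eps,\delta)$-differentially private mechanism has a region $Q$ with
$\Err(Q)=\Omega\big((\sum_{j\le4L+3}f_j^{-1/2})^2\per(Q)/\eps^2\big)$.
\end{theorem}

\pf
(i) Add Gaussian noise of variance $\nu_j$ at level $j$. By the standard analysis
of the Gaussian mechanism~\cite[Appendix~A]{DR}, the release is
$(\eps,\delta)$-differentially private if $\sum_j1/\nu_j=\eps^2/(2\ln(2/\delta))$.
Take $1/\nu_j$ proportional to $a_j^{1/2}$. As in Theorem~\ref{thm:upper},
\[\sum_ja_j^{1/2}\le N_1:=\varphi_0^{-1/2}+\sum_{j<h}\big(\psi_j^{-1/2}+g_j^{1/2}\big),
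\qquad
\Ex\big[a_j^{-1/2}|J_j\cap\partial Q|\big]\le\big(\psi_j^{-1/2}+g_j^{1/2}\big)\per(Q).\]
So the anchor estimate has error at most $2\ln(2/\delta)N_1^2\per(Q)/\eps^2$, and
$N_1=O(\sum_j\varphi_j^{-1/2})$.

(ii) Section~\ref{sec:hard} made no use of privacy. We adopt its notation with
$K=k=\lceil1/\eps\rceil$. Let $\alpha_l=W_{l-1}^{-1/2}$ and
$\Gamma=\sum_{l=1}^L\alpha_l$. As before, $\sum_{j\le4L+3}f_j^{-1/2}=O(\Gamma)$, so by
Lemma~\ref{lem:bessel} it suffices to show that $R=\Omega(\Gamma^2/\eps^2)$.

Choose a site $u$ uniformly. Let $s_l$ be the strand of level $l$ containing $u$. Let
$\tau_l$ be $1$ if $u$ lies in block 2 of $s_l$, $-1$ if it lies in block 4, and 0
otherwise. We compare two inputs: $X$, and $X$ with $k$ people added at $u$. With
$m_s$ defined as in~\eqref{eq:obs}, consider the statistic
$\Psi=\sum_l\alpha_l\tau_lm_{s_l}$. By~\eqref{eq:theta}, on the two inputs it equals
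\[\Xi\qquad\text{and}\qquad\Xi+k\sum_l\alpha_l\one[\tau_l=1]\qquad
\text{respectively, where }\Xi=\sum_l\alpha_l\tau_l\xi_{s_l}.\]

On input $D$, the errors are independent of $u$. Given $s_l$, which determines
$s_{l'}$ and $\tau_{l'}$ for all $l'>l$, the variable $\tau_l$ has mean 0 and second
moment $1/2$. Hence $\Ex\,\Xi^2=\sum_l\alpha_l^2\sigma_l^2/2=R/2$ on input $D$.
By~\eqref{eq:flat}, $\Ex\,\Xi^2\le R$ on each of our two inputs. So
$|\Xi|\ge k\Gamma/16$ has probability at most $\eta=256R/(k\Gamma)^2$.

The extra term on the second input lies in $[0,k\Gamma]$ and has mean $k\Gamma/4$, so
it is at least $k\Gamma/8$ with probability at least $1/8$. The event
$\Psi\ge k\Gamma/16$ thus has probability at most $\eta$ on the first input, and at
least $1/8-\eta$ on the second. Group privacy, applied for each $u$ and $X$, gives
$1/8-\eta\le e^2(\eta+2/250)$. Therefore $\eta\ge1/130$, and
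$R=\Omega(\Gamma^2/\eps^2)$.
\qed

For fixed $\eps<1$ and fixed $0<\delta\le\eps/250$, the criterion in
Corollary~\ref{cor:criterion} becomes $\sum_jf_j^{-1/2}<\infty$. In particular, when
boundaries grow like $\log^am$ with $2<a\le3$, the perimeter law always holds under
approximate privacy and can fail under pure privacy.

\para{Local bottlenecks.}
One narrow peninsula can make $\Lambda$ large, but it need not harm the whole map.
We are free to run the construction with lengths of our choice. Let
$F(m)=(4+\ln m)^4$, and on any connected graph put
\[\kappa_e=\max\big\{F(|S|)/|\partial S|:\ S\text{ connected},\ |S|\le n/2,\ e\in\partial S\big\}.\]
Under the lengths $\kappa$, each connected set $S$ with $|S|\le n/2$ has perimeter at
least $F(|S|)$. The same then holds for disconnected sets: their components have
disjoint boundaries, and $F$ is subadditive because $F(m)/m$ is non-increasing for
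$m\ge1$. So $\Lambda=O(1)$ for these lengths, and Theorem~\ref{thm:upper} yields an
$\eps$-differentially private release with
\[\Err(Q)=O\Big(\frac1{\eps^2}\sum_{e\in\partial Q}\kappa_e\Big)\quad\text{for every region }Q.\]
An edge costs more than a constant only if it lies on a short boundary around a
large connected set. We do not claim that $\kappa$ can be computed efficiently.

\section{Concluding Remarks}

We have determined how much isoperimetry guarantees that every region of a map can
be counted privately with variance proportional to its perimeter. The answer is
the convergence of $\sum_j\varphi_j^{-1/3}$ under pure privacy, and of
$\sum_j\varphi_j^{-1/2}$ under approximate privacy. The mechanism is an ordinary
PSD, with one tree, one budget per level, and least squares. Once the tree is well
chosen, no other $\eps$-differentially private mechanism has a better worst-case
guarantee for a given regular profile, up to a constant factor.

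Our results are asymptotic. We have not optimized the constants, which are large,
and we have not run experiments. Two questions remain open. The factor $\Lambda^3$ is
optimal for the worst map with a given profile, and we do not determine the best
factor for each individual map. Also, the error is averaged over the random tree as
well as the noise, and we do not know whether one fixed tree can always serve all
regions equally well.

\end{document}
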